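\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\title[PPT2 for many copies]
{The PPT square conjecture holds for stretched-exponentially many copies of generic highly mixed states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\un}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Trin}{\Tr_{\mathrm{in}}}
\newcommand{\Trout}{\Tr_{\mathrm{out}}}

\begin{document}

\begin{abstract}
Let $\rho_1,\rho_2$ be random induced states on $\CC^d\otimes\CC^d$, with any joint law and with environment dimension $s=\lfloor d^{2+\gamma}\rfloor$, where $0<\gamma<1$. Such states are PPT entangled with high probability. Let Charlie share $n$ copies of $\rho_1$ with Alice and $n$ copies of $\rho_2$ with Bob. We show that, with probability tending to one as $d\to\infty$, every outcome of every joint measurement by Charlie leaves Alice and Bob in a separable state, provided that $n\le \exp(cd^{\gamma/8})$. For arbitrary $n$, their max-relative entropy of entanglement is at most $n\exp(-cd^{\gamma/4})$, whereas that of $\rho_j^{\otimes n}$ is at least $cn/\sqrt s$. If the $2n$ states are instead drawn independently, conditioned on being PPT entangled, then with high probability their products satisfy the PPT square conjecture for $\log n\le cd^{\gamma/8}$ and violate it for $\log n\ge Cd^{2+\gamma}$. The main tool is a dimension-free positivity theorem for tensor products of signed kernels.
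\end{abstract}

\maketitle

\section{Introduction}

In entanglement swapping \cite{ZZHE}, Charlie holds one end of each of two entangled links, and measures these ends jointly in order to entangle Alice and Bob, who hold the other ends. When the links are noisy, a quantum repeater first distills them from many copies. States with positive partial transpose (PPT) cannot be distilled \cite{HHH}, and one would like to know whether their entanglement can be swapped at all.

The PPT square conjecture, due to B\"auml \cite{B} and Christandl (see \cite{CMW}), predicted that it cannot: {\it if both links are PPT, then no outcome of a measurement by Charlie leaves Alice and Bob entangled.} This is true for qutrits \cite{CMW, CYT}. Collins, Yin and Zhong \cite{CYZ} showed that it holds with high probability for a Bell measurement on two independent random induced states, and Nechita and Park \cite{NP} treated random covariant channels. The conjecture was recently disproved in dimension ten \cite{OAI}, and no fixed number of PPT links is enough to destroy entanglement \cite{CF}. It remains true that secret key cannot be sent through two PPT links \cite{BTH, DBH}. This does not give separability, since there are entangled states without key \cite{OAI}.

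The result of \cite{CYZ} suggests that the counterexamples are exceptional. However, it concerns one copy of each link, while a repeater can use many. The tensor power $\rho^{\otimes n}$ of a generic PPT state is PPT, but it is far from generic: it has fewer than $d^4$ parameters, and Charlie, who knows them, chooses a vector in a space of dimension $d^{2n}$. Joint processing of many copies is in fact the mechanism behind the counterexamples of \cite{CF}. We ask whether it also turns generic PPT states into counterexamples.

We show that it does not, unless the number of copies is enormous. Consider induced states on $\CC^d\otimes\CC^d$ with environment dimension $s\ge Cd^2$, where $C$ is a large absolute constant. We exhibit a set of such states, of measure at least $1-6e^{-d^2}$, with the following properties. Suppose that each link consists of $n$ states from this set. If
\[
s\ \ge\ 2^{33}\,d^2\log_2^8(8n),
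\]
then the state of Alice and Bob is exactly separable after any LOCC protocol among the three parties, even with postselection. For arbitrary $n$, its max-relative entropy of entanglement is at most $2n\exp(-c(s/d^2)^{1/4})$. In contrast, as long as $s\le cd^3$, the tensor power $\rho^{\otimes n}$ of a typical state has max-relative entropy of entanglement at least $cn/\sqrt s$.

We also return to the independent model of \cite{CYZ}. For $s=\lfloor d^{2+\gamma}\rfloor$ with $0<\gamma<1$, products of $n$ independent states, each conditioned on being PPT entangled, do eventually violate the conjecture, and the transition takes place between $\log n=cd^{\gamma/8}$ and $\log n=Cd^{2+\gamma}$. For tensor powers of a single typical state, we do not prove exact separability for all $n$.

Behind these results is a deterministic theorem. If the linear map $\Phi(X)=\Tr(X)\un+L(X)$ preserves Hermiticity and $L$ has norm at most $c/\log^4(4N)$ with respect to the Hilbert--Schmidt norms, then $\Phi^{\otimes N}$ sends every state to a fully separable matrix, whatever the dimensions. Maps with this property are called $N$-locally entanglement annihilating \cite{MZ}. The closest earlier work is that of M\"uller-Hermes, Reeb and Wolf \cite{MRW}. They related this notion to positivity of tensor powers, and constructed nontrivial maps with positive $N$-th tensor power by a perturbation of size $2\cdot 8^{-N}$. Aubrun and M\"uller-Hermes studied the analogous questions for general cones \cite{AMH1} and for norms of tensor powers of Banach space operators \cite{AMH2}.

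Our approach is the following. Expanding $\Phi^{\otimes N}$ and estimating term by term works only while $N\|L\|$ stays bounded. Instead, we write each link as a mixture of product states with a signed density. Separability then becomes the positivity of a tensor product of signed kernels against two nonnegative functions, one coming from Charlie's measurement and one from an entanglement witness. These functions may have arbitrary long-range correlations, but neither can concentrate in a single variable. We prove positivity by doubling the number of variables. Half of the kernels act on one function and half on the other, and both results are replaced by regular envelopes, built as in Rubio de Francia's construction of weights \cite{RdF}. The estimate for arbitrary $N$ has a separate proof. It compares the signed mixture with a true mixture in $L^1$, one link at a time, in the way that hypercontractive inequalities are tensorized \cite{Bec}.

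Section 2 collects facts on Gaussian vectors and weights. Section 3 proves the deterministic results. Section 4 applies them to random states, and Section 5 lists what remains open.

\section{Preliminaries}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We write $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms of a matrix, and $\|\cdot\|_p$ for the $L^p$ norm on a probability space.

\subsection{Some Gaussian facts}

Let $g$ be a standard complex Gaussian vector in $\CC^a$, so that $\E\, gg^*=\un$, and put $\xi=\xi(g)=gg^*-\un$. For Hermitian $X,Y$, the Wick formula gives
\begin{equation}\label{eq:cov}
\E\,\xi=0,\qquad \E\,[\Tr(X\xi)\Tr(Y\xi)]=\Tr(XY),\qquad \E\,[\Tr(X\xi)\,\xi]=X .
\end{equation}
If $f$ is a polynomial of degree at most $k$ in real Gaussian variables and $q\ge2$, then
\begin{equation}\label{eq:hyper}
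\|f\|_q\le (q-1)^{k/2}\|f\|_2,\qquad \|f\|_2\le 3^k\|f\|_1 .
\end{equation}
The first inequality is hypercontractivity \cite[Theorem 5.10]{J}. The second follows from the first and from $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$.

\begin{lemma}\label{lem:wick}
Let $X_j,Y_j$ be finitely many Hermitian matrices and let $T=\sum_jX_j\otimes Y_j$. Then
\[
\sum_j\Tr(X_j\xi)\Tr(Y_j\xi)=\sum_j\Tr(X_jY_j)+\Tr\Big[\xi\sum_j(X_jY_j+Y_jX_j)\Big]+Z,
\]
where $Z$ is a polynomial of degree at most $4$ with $\|Z\|_2\le2\|T\|_{\HS}$.
\end{lemma}

\begin{proof}
The variable $\Tr(X\xi)$ is the Wick ordering of $\langle g,Xg\rangle$. In the multiplication formula for Wick products \cite[Chapter 3]{J}, the terms with two contractions and with one contraction give the first two terms above. The remaining term $Z$ is the Wick ordering of $\langle g\otimes g,T(g\otimes g)\rangle$. Letting the symmetric group $S_2$ permute the tensor factors, we have
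$\E Z^2=\sum_{\alpha,\beta\in S_2}\Tr(T\alpha T\beta)\le4\|T\|_{\HS}^2$.
\end{proof}

\subsection{Regular weights and envelopes}

Let $(\Omega_i)_{i\in I}$ be finitely many finite probability spaces in which every point has positive mass. Let $\Omega_I$ be their product, and let $\E_i$ denote averaging over the $i$-th variable. We call a function $u\ge0$ on $\Omega_I$ \emph{$\Lambda$-regular} if
\[
\E_i(u^2)\le\Lambda\,u^2\qquad\text{at every point and for every } i\in I .
\]
This property is kept when $u$ is multiplied by a positive constant, when $\Lambda$ is increased, and when some of the variables are fixed.

Fix $\kappa>0$. For a function $f$ on $\Omega_I$ with values in a Euclidean space $\mathcal H$, define its \emph{envelope} by
\[
\Sq f=\Big(\prod_{i\in I}(1+\kappa\E_i)\,|f|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:env}
The envelope has the following properties.
\begin{enumerate}
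\item $|f|\le\Sq f$, and $\Sq f$ is $(1+1/\kappa)$-regular.
\item If $|f|\le u$ and $u$ is $\Lambda$-regular, then $\Sq f\le(1+\kappa\Lambda)^{|I|/2}u$.
\item $\Sq f(x)=|\widehat f(x)|$, where
\[
\widehat f(x)=\big(\kappa^{|J|/2}f(\,\cdot\,,x_{I\setminus J})\big)_{J\subset I}\in\bigoplus_{J\subset I}L^2(\Omega_J;\mathcal H).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the product gives (3), and the term $J=\emptyset$ gives $|f|\le\Sq f$. For each $i$ we can write $(\Sq f)^2=(1+\kappa\E_i)w$ with $w\ge0$. Hence
\[
\E_i(\Sq f)^2=(1+\kappa)\E_iw\le(1+1/\kappa)(\Sq f)^2 ,
\]
which proves (1). For (2), note that each operator $1+\kappa\E_i$ preserves order and that $(1+\kappa\E_i)u^2\le(1+\kappa\Lambda)u^2$.
\end{proof}

\section{Entanglement swapping process of many links}

Let $H$ be a Hermitian matrix on $\CC^a\otimes\CC^b$. We call the first factor \emph{outer} and the second \emph{inner}, and write $\Trout$ and $\Trin$ for the partial traces over them. Put
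\[
\|H\|_R=\max\big\{\Tr[H(X\otimes Y)]:\ X,Y \text{ Hermitian},\ \|X\|_{\HS}=\|Y\|_{\HS}=1\big\}.
\]
This is the norm of the map $\mathcal R_H(Y)=\Trin[H(\un\otimes Y)]$ between the Euclidean spaces of Hermitian matrices, that is, the operator norm of the realignment of $H$.

Given Hermitian matrices $H_i$ on $\CC^{a_i}\otimes\CC^{b_i}$ for $1\le i\le N$, and a matrix $M\ge0$ on the tensor product of the inner spaces, the result of the swapping process is
\begin{equation}\label{eq:omega}
\omega_M=\Trin\Big[(\un\otimes M)\bigotimes_{i=1}^N(\un+H_i)\Big].
\end{equation}
It acts on the tensor product of the outer spaces. Such a matrix is \emph{fully separable} if it belongs to the closed convex cone generated by the products $X_1\otimes\cdots\otimes X_N$ with $X_i\ge0$. Nothing in this section depends on the dimensions $a_i,b_i$.

\subsection{Positivity of tensor products of signed kernels}

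Let $\Omega_i,\Omega_i'$ be finite probability spaces as in Section 2.2. Let $q\ge4$ and $p=q/(q-1)$. We consider real kernels $k_i=1+\ell_i$ on $\Omega_i\times\Omega_i'$ such that
\begin{equation}\label{eq:kernel}
\big|\E_{x,y}[f(x)\ell_i(x,y)h(y)]\big|\le2^{-7}\|f\|_p\|h\|_p\qquad\text{for all real } f,h .
\end{equation}
The kernels may take negative values.

For a set $I$ of indices, let $K_I$ be the integral operator with kernel $\prod_{i\in I}k_i(x_i,y_i)$. For functions $f$ on $\Omega_I$ and $h$ on $\Omega'_I$ with values in the same Euclidean space, put
\[
\langle f,h\rangle_I=\E[f\cdot K_Ih]=\E[K_I^*f\cdot h].
\]
We say that $I$ has \emph{property $D(\Lambda,\delta)$} if
\[
\langle f,h\rangle_I\le(1+\delta)\langle u,v\rangle_I
\]
whenever $u,v$ are $\Lambda$-regular, $f,h$ take values in a Euclidean space of any finite dimension, $|f|\le u$ and $|h|\le v$. Taking $f=0$ shows that this property implies $\langle u,v\rangle_I\ge0$. Optimizing over $f$, or over $h$, shows that it implies
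\begin{equation}\label{eq:dual}
\E\big[u\,|K_Ih|\big]\le(1+\delta)\,\E[u\,K_Iv],\qquad
\E\big[|K_I^*f|\,v\big]\le(1+\delta)\,\E[(K_I^*u)\,v].
\end{equation}

\begin{lemma}\label{lem:one}
Every one-element set has property $D(2^q,2^{1-q})$.
\end{lemma}

\begin{proof}
We drop the index and write $\ell(f,h)=\E[\ell(x,y)\,f(x)\cdot h(y)]$. The bound \eqref{eq:kernel} remains valid for vector-valued functions. Indeed, if $f^{(j)}$ are the coordinates of $f$, then $\sum_j\|f^{(j)}\|_p^2\le\|f\|_p^2$ by the reverse Minkowski inequality for the exponent $p/2\le1$. It then suffices to apply \eqref{eq:kernel} to each coordinate and to use the Cauchy--Schwarz inequality.

We may assume that $\E u=\E v=1$. Regularity gives $\|u\|_2\le2^{q/2}\min u\le2^{q/2}$. With $\theta=2/q$, H\"older's inequality reads $\|w\|_p\le\|w\|_1^{1-\theta}\|w\|_2^\theta$. Thus $\|u\|_p\le2$, and likewise $\|v\|_p\le2$.

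Choose a unit vector $e$ with $\E h=|\E h|\,e$. Write $f=f_1e+f_2$ and $h=h_1e+h_2$, with $f_2,h_2$ orthogonal to $e$, and put $a=u-f_1$ and $b=v-h_1$. Then
\[
0\le a\le2u,\qquad 0\le b\le2v,\qquad |f_2|^2\le u^2-f_1^2\le2au,\qquad |h_2|^2\le2bv .
\]
Let $\alpha=\E a\in[0,2]$ and $\beta=\E b=1-|\E h|\in[0,1]$. We have
\[
\Delta:=1-\E f\cdot\E h=\beta+\alpha(1-\beta)\ge\max(\alpha/2,\beta).
\]
Therefore $\|a\|_p$ and $\|b\|_p$ are at most $(2\Delta)^{1-\theta}(2\cdot2^{q/2})^\theta=4\Delta^{1-\theta}$. It follows that $\|f_2\|_p^2\le2\|a\|_p\|u\|_p\le16\Delta^{1-\theta}$, and the same bound holds for $\|h_2\|_p^2$. Since $\|f_1\|_p\le2$, we obtain
\begin{align*}
\langle u,v\rangle-\langle f,h\rangle&=\Delta+\ell(a,v)+\ell(f_1,b)-\ell(f_2,h_2)\\
&\ge\Delta-2^{-7}(8+8+16)\Delta^{1-\theta}=\Delta-\tfrac14\Delta^{1-\theta}.
\end{align*}
The last expression is nonnegative if $\Delta\ge2^{-q}$, and it is at least $-2^{-q}$ otherwise. Finally $\langle u,v\rangle\ge1-4\cdot2^{-7}\ge1/2$, so $2^{-q}\le2^{1-q}\langle u,v\rangle$.
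\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:double}
Let $I_1,I_2$ be disjoint sets of at most $r$ indices each. Let $0<\delta\le1/30$ and $\Lambda'\ge1+r\Lambda/\delta$. If $I_1$ and $I_2$ have property $D(\Lambda',\delta)$, then $I=I_1\cup I_2$ has property $D(\Lambda,16\delta)$.
\end{lemma}

\begin{proof}
Write $x=(x_1,x_2)$ and $y=(y_1,y_2)$ according to the two blocks. Let $u,v$ be $\Lambda$-regular, $|f|\le u$ and $|h|\le v$. Put
\[
\tilde u=K_{I_2}^*u,\qquad \tilde f=K_{I_2}^*f,\qquad \tilde v=K_{I_1}v,\qquad \tilde h=K_{I_1}h .
\]
All four are functions of $(x_1,y_2)$, and
\[
\langle u,v\rangle_I=\E[\tilde u\,\tilde v],\qquad\langle f,h\rangle_I=\E[\tilde f\cdot\tilde h].
\]
Let $\Sq_1$ be the envelope in the variables $x_1$ and $\Sq_2$ the envelope in the variables $y_2$, both with $\kappa=\delta/(r\Lambda)$. By Lemma \ref{lem:env}(1), they produce functions which are $\Lambda'$-regular in $x_1$ and in $y_2$ respectively. Note also that $(1+\kappa\Lambda)^{r/2}\le e^{\delta/2}\le1+\delta$.

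Put $\lambda=1+3\delta$. We claim that
\begin{align}
\E[w\,\Sq_2\tilde h]&\le\lambda\,\E[w\,\tilde v]&&\text{if $w$ is $\Lambda'$-regular in $x_1$ for each $y_2$},\label{eq:a}\\
\E[w\,\Sq_1\tilde f]&\le\lambda\,\E[w\,\tilde u]&&\text{if $w$ is $\Lambda'$-regular in $y_2$ for each $x_1$}.\label{eq:b}
\end{align}
To prove \eqref{eq:a}, form the function $\widehat h$ of Lemma \ref{lem:env}(3) with respect to the variables $y_2$. This linear operation commutes with $K_{I_1}$, which acts on other variables, so $\Sq_2\tilde h=|K_{I_1}\widehat h|$. By Lemma \ref{lem:env}(2), $|\widehat h|=\Sq_2h\le(1+\delta)v$. Now fix $y_2$, apply the first inequality of \eqref{eq:dual} on the block $I_1$ with the weights $w(\cdot,y_2)$ and $(1+\delta)v(\cdot,y_2)$, and average over $y_2$. This gives \eqref{eq:a} with the constant $(1+\delta)^2$. In particular $\E[w\tilde v]\ge0$, so the constant may be increased to $\lambda$. The proof of \eqref{eq:b} is symmetric and uses the block $I_2$.

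Let $U=\Sq_1\tilde u$ and $V=\Sq_2\tilde v$. Taking $h=v$, $w=U$ in \eqref{eq:a}, and $f=u$, $w=V$ in \eqref{eq:b}, we get
\[
\E[UV]\le\lambda\,\E[U\tilde v],\qquad \E[UV]\le\lambda\,\E[\tilde uV].
\]
Since $(U-\tilde u)(V-\tilde v)\ge0$, it follows that
\begin{equation}\label{eq:lower}
\langle u,v\rangle_I\ge\E[U\tilde v]+\E[\tilde uV]-\E[UV]\ge\frac{2-\lambda}{\lambda}\,\E[UV].
\end{equation}
On the other hand, using in turn \eqref{eq:a}, the bound $\tilde v\le V$, \eqref{eq:b} and the bound $\tilde u\le U$,
\begin{equation}\label{eq:upper}
\langle f,h\rangle_I\le\E[\Sq_1\tilde f\;\Sq_2\tilde h]\le\lambda\,\E[V\,\Sq_1\tilde f]\le\lambda^2\,\E[UV].
\end{equation}
We conclude from \eqref{eq:lower} and \eqref{eq:upper}, because $(1+t)^3\le(1+5t)(1-t)$ for $0\le t\le1/10$, and hence $\lambda^3/(2-\lambda)\le1+15\delta$.
\end{proof}

\begin{theorem}\label{thm:kernel}
Let $m\ge1$ be an integer and $q=4(m+1)^2$. Let $(k_i)_{i\in I}$ be at most $2^m$ kernels satisfying \eqref{eq:kernel}. Then $\langle u,v\rangle_I\ge0$ for all $8$-regular functions $u,v$.
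\end{theorem}

\begin{proof}
By adding one-point spaces with $\ell_i=0$, we may assume that $|I|=2^m$. For $0\le j\le m$ put
\[
\delta_j=16^{\,j-m-1},\qquad\Lambda_j=2^{\,3+(m-j)(4m+5)} .
\]
We show by induction that every set of $2^j$ indices has property $D(\Lambda_j,\delta_j)$. For $j=0$ this follows from Lemma \ref{lem:one}, since $3+m(4m+5)\le q$ and $q-1\ge4(m+1)$. For $j<m$ we have $\delta_j\le1/256$ and $2^j/\delta_j\le2^{4m+4}$, so that $\Lambda_j\ge1+2^j\Lambda_{j+1}/\delta_j$. Lemma \ref{lem:double} therefore gives the step from $j$ to $j+1$. As $\Lambda_m=8$, the proof is complete.
\end{proof}

\subsection{Separability of $\omega_M$ in the regime $\|H_i\|_R\le c/\log^4(4N)$}

\begin{theorem}\label{thm:exact}
Let $N\ge2$, and suppose that
\[
\|H_i\|_R\le\frac{2^{-13}}{\log_2^4(4N)}\qquad(1\le i\le N).
\]
Then $\omega_M$ is fully separable for every $M\ge0$.
\end{theorem}

\begin{proof}
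Let $m=\lceil\log_2N\rceil$ and $q=4(m+1)^2$. Since $m+1\le\log_2(4N)$, the hypothesis gives $4q^2\|H_i\|_R\le2^{-7}$.

By Gauss quadrature in each real coordinate, there are finitely supported random vectors $x_i\in\CC^{a_i}$ and $y_i\in\CC^{b_i}$ whose moments up to order $2q$ are those of a standard complex Gaussian vector. Take them independent, and let $\Omega_i,\Omega_i'$ be their supports. They satisfy \eqref{eq:cov}. Since $q$ is an even integer, \eqref{eq:hyper} also gives $\|\Tr(X\xi(x_i))\|_q\le q\|X\|_{\HS}$ for Hermitian $X$, and similarly for $y_i$. Define
\[
\pi(x)=\tfrac12(\un+xx^*)=\un+\tfrac12\xi(x),\qquad
\ell_i(x,y)=4\Tr\big[H_i\,(\xi(x)\otimes\xi(y))\big].
\]
By \eqref{eq:cov},
\begin{equation}\label{eq:rep}
\un+H_i=\E\big[(1+\ell_i(x_i,y_i))\;\pi(x_i)\otimes\pi(y_i)\big].
\end{equation}

We check \eqref{eq:kernel}. For a real function $f$ on $\Omega_i$ or $\Omega_i'$, put $X_f=\E[f\xi]$. Then
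\[
\|X_f\|_{\HS}^2=\E[f\Tr(X_f\xi)]\le q\|f\|_p\|X_f\|_{\HS},
\]
so $\|X_f\|_{\HS}\le q\|f\|_p$. Consequently
\[
|\E[f\ell_ih]|=4\,|\Tr[H_i(X_f\otimes X_h)]|\le4q^2\|H_i\|_R\,\|f\|_p\|h\|_p\le2^{-7}\|f\|_p\|h\|_p .
\]

Let $Q$ be a Hermitian matrix on the outer spaces which pairs nonnegatively with every fully separable matrix. Put
\[
u(x)=\Tr\Big[Q\bigotimes_i\pi(x_i)\Big],\qquad v(y)=\Tr\Big[M\bigotimes_i\pi(y_i)\Big].
\]
When all variables but $x_i$ are fixed, $u=\Tr[Z\pi(x_i)]$ for some matrix $Z\ge0$. Hence $u\ge\frac12\Tr Z$ and
\[
\E_iu^2=(\Tr Z)^2+\tfrac14\|Z\|_{\HS}^2\le\tfrac54(\Tr Z)^2\le5u^2 .
\]
Thus $u$ is $5$-regular, and so is $v$. By \eqref{eq:rep} and Theorem \ref{thm:kernel},
\[
\Tr(Q\,\omega_M)=\langle u,v\rangle_{\{1,\dots,N\}}\ge0 .
\]
Since this holds for every such $Q$, the separation theorem shows that $\omega_M$ is fully separable.
\end{proof}

\begin{remark}
When $\un+H_i$ is entangled, the density in \eqref{eq:rep} must take negative values. The decomposition of $\omega_M$ obtained by inserting \eqref{eq:rep} into \eqref{eq:omega} is then signed in general, and the positive decomposition is found only through duality. The statement about maps in the introduction is the case $\mathcal R_{H_i}=L$ of the theorem.
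\end{remark}

\subsection{Approximate separability of $\omega_M$ for arbitrary $N$}

\begin{lemma}\label{lem:compare}
There are absolute constants $\eta_0,c>0$ with the following property. Let $0<\eta\le\eta_0$, let $\|H\|_R\le\eta$ and $\|H\|_{\op}\le\eta$, and put $\delta=\exp(-c/\sqrt\eta)$. Then there are random matrices $G\ge0$ on $\CC^a$, $F=F^*$ on $\CC^b$ and $P\ge0$ on $\CC^a\otimes\CC^b$, with finite moments, such that $\E[G\otimes F]=\E P=\un+H$ and
\[
\E\,\big|\Tr[X(G\otimes F)]\big|\le(1+\delta)\,\E\,|\Tr(XP)|\qquad\text{for every Hermitian }X .
\]
\end{lemma}

\begin{proof}
Let $g\in\CC^a$ and $g'\in\CC^b$ be independent standard complex Gaussian vectors, and write $\xi=\xi(g)$. Put
\[
G=\un+\sqrt\eta\,\xi,\qquad F=\un+\eta^{-1/2}\,\Trout[H(\xi\otimes\un)].
\]
Then $G\ge0$, and $\E[G\otimes F]=\un+H$ by \eqref{eq:cov}. Next, put
\[
P_0=gg^*\otimes g'g'^*,\qquad P_\pm=(\un\pm H/\eta)(gg^*\otimes\un)(\un\pm H/\eta).
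\]
Independently of $g,g'$, let $P$ be equal to each of $P_0,P_+,P_-$ with probability $1/10$, and otherwise to
\[
\tfrac{10}7\Big(\un+H-\tfrac1{10}\big(3\cdot\un+2H^2/\eta^2\big)\Big).
\]
This last matrix is positive semidefinite for $\eta\le1/2$, and $\E P=\un+H$.

Fix $X$. Put $R=\E|\Tr(XP)|$ and $t=\Tr[X(\un+H)]$, so that $|t|\le R$. By \eqref{eq:cov},
\[
\|\Tr(XP_0)\|_2^2=(\Tr X)^2+\|\Trin X\|_{\HS}^2+\|\Trout X\|_{\HS}^2+\|X\|_{\HS}^2 .
\]
Moreover $\Tr[X(P_+-P_-)]=(2/\eta)\Tr(gg^*B)$, where $B=\Trin(XH+HX)$, and $\|\Tr(gg^*B)\|_2\ge\|B\|_{\HS}$. Both $\Tr(XP_0)$ and $\Tr[X(P_+-P_-)]$ have $L^1$ norm at most $10R$. The second inequality in \eqref{eq:hyper} therefore yields
\begin{equation}\label{eq:ref}
\|X\|_{\HS},\ \|\Trin X\|_{\HS},\ \|\Trout X\|_{\HS}\le CR,\qquad\|B\|_{\HS}\le C\eta R .
\end{equation}

Now let $Y=\Tr[X(G\otimes F)]-t$. Write $X=\sum_jX_j\otimes E_j$ and $H=\sum_j\mathcal R_H(E_j)\otimes E_j$, where $(E_j)$ is an orthonormal basis of Hermitian matrices on $\CC^b$. Lemma \ref{lem:wick}, applied to the matrices $X_j$ and $\mathcal R_H(E_j)$, gives
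\[
Y=\Tr\Big[\xi\Big(\sqrt\eta\,\Trin X+\eta^{-1/2}\mathcal R_H(\Trout X)+B\Big)\Big]+Z,
\]
where $\|Z\|_2\le2\|(\mathrm{id}\otimes\mathcal R_H)(X)\|_{\HS}\le2\eta\|X\|_{\HS}$. By \eqref{eq:hyper} and \eqref{eq:ref},
\[
\|Y\|_q\le C(q\sqrt\eta+q^2\eta)R\qquad(q\ge2).
\]
Take $q=c_1/\sqrt\eta$ with $c_1$ so small that $\|Y\|_q\le R/8$, and take $\eta_0$ so small that $q\ge2$.

If $|t|\le R/2$, then $\E|t+Y|\le R$. Otherwise, replacing $X$ by $-X$ if necessary, we have $t>R/2$ and $\|Y\|_q\le t/4$. The negative part of $t+Y$ is at most $t^{1-q}|Y|^q$, so
\[
\E|t+Y|\le t+2t^{1-q}\,\E|Y|^q\le(1+2\cdot4^{-q})\,t\le(1+2^{-q})R .
\]
This proves the lemma with $c=c_1\log 2$.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $0<\eta\le\eta_0$ and $\delta=\exp(-c/\sqrt\eta)$ be as in Lemma \ref{lem:compare}. Suppose that $\|H_i\|_R\le\eta$ and $\|H_i\|_{\op}\le\eta$ for $1\le i\le N$, where $N$ is arbitrary. Then for every $M\ge0$ there is a fully separable matrix $\tau_M$ such that
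\[
\omega_M\le\tau_M\le(1+\delta)^N\omega_M .
\]
\end{theorem}

\begin{proof}
Take $(G_i,F_i)$ and $P_i$ from Lemma \ref{lem:compare}, independently for different $i$, and put $z=\Tr[M\bigotimes_iF_i]$. Then $\omega_M=\E[z\bigotimes_iG_i]$. The matrix $\tau_M=\E[\,|z|\bigotimes_iG_i]$ is fully separable and dominates $\omega_M$.

Let $Q\ge0$ act on the outer spaces. We replace $G_i\otimes F_i$ by $P_i$ for one index at a time, applying Lemma \ref{lem:compare} conditionally on all the other factors. This gives
\begin{align*}
\Tr(Q\tau_M)&=\E\,\Big|\Tr\Big[(Q\otimes M)\bigotimes_i(G_i\otimes F_i)\Big]\Big|\\
&\le(1+\delta)^N\,\E\,\Big|\Tr\Big[(Q\otimes M)\bigotimes_iP_i\Big]\Big|.
\end{align*}
The last trace is nonnegative, so the last expectation equals $\Tr(Q\omega_M)$. As $Q\ge0$ is arbitrary, $\tau_M\le(1+\delta)^N\omega_M$.
\end{proof}

\section{Applications to the PPT square conjecture}

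\subsection{PPT square conjecture}

We write $X^\Gamma$ for the partial transpose of $X$ on the second factor, and call $X$ PPT if $X\ge0$ and $X^\Gamma\ge0$. A bipartite matrix is separable if it is a sum of products of positive semidefinite matrices. The max-relative entropy of entanglement \cite{D} of a bipartite state $\omega$ is
\[
E_{\max}(\omega)=\log\min\{\Tr\tau:\ \tau\text{ separable},\ \tau\ge\omega\}.
\]
It vanishes only on separable states, and it dominates the relative entropy of entanglement.

Let $\rho_1,\dots,\rho_{2n}$ be states on $\CC^d\otimes\CC^d$. Charlie holds all the inner factors, Alice the first $n$ outer factors and Bob the last $n$. We call a state $\omega$ of Alice and Bob an \emph{output} of these links if it is a finite sum
\begin{equation}\label{eq:output}
\omega=\sum_j(A_j\otimes B_j)\,\Trin\Big[(\un\otimes M_j)\bigotimes_{i=1}^{2n}\rho_i\Big]\,(A_j\otimes B_j)^*,
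\end{equation}
where $M_j\ge0$ and $A_j,B_j$ are linear maps on the systems of Alice and Bob. This covers every outcome of a measurement by Charlie. It also covers every postselected LOCC protocol among the three parties, since the Kraus operators of such a protocol are products. The conjecture predicted that all outputs of PPT links are separable.

In Section 4.4 we use the counterexample \cite[Theorem 1.2]{OAI}: there are two PPT maps on the $10\times10$ matrices whose composition is not entanglement breaking. For their Choi matrices, this reads as follows.

\begin{proposition}[\cite{OAI}]\label{prop:counter}
There are PPT matrices $\sigma_1,\sigma_2$ on $\CC^{10}\otimes\CC^{10}$ such that $\Trin[(\un\otimes P_{10})(\sigma_1\otimes\sigma_2)]$ is not separable, where $P_{10}$ is the Bell projection on the two inner factors.
\end{proposition}

\subsection{Random induced states and their entanglement}

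Let $g_1,\dots,g_s$ be independent standard complex Gaussian vectors in $\CC^d\otimes\CC^d$, and put
\[
W=\sum_{t=1}^sg_tg_t^*,\qquad H=\frac Ws-\un,\qquad\rho=\frac W{\Tr W}=\frac{\un+H}{\Tr(\un+H)} .
\]
The law of $\rho$ is the induced measure $\mu_{d^2,s}$ \cite{ZS}. The PPT threshold is at $s\sim4d^2$ \cite{A}, and the separability threshold is of order $d^3$ up to a logarithmic factor \cite{ASY}. The realignment of $H$ was studied in \cite{AN}. We only need the following elementary bounds.

\begin{proposition}\label{prop:norms}
If $s\ge25d^2$, then with probability at least $1-6e^{-d^2}$,
\begin{equation}\label{eq:norms}
\max\big(\|H\|_{\op},\|H^\Gamma\|_{\op},\|H\|_R\big)\le\frac{10d}{\sqrt s}.
\end{equation}
\end{proposition}

\begin{proof}
Let $X$ be Hermitian with $\|X\|_{\HS}=1$ and eigenvalues $\lambda_j$. Then $s\Tr(HX)=\sum_{t,j}\lambda_j(e_{tj}-1)$, where the $e_{tj}$ are independent standard exponential variables. Since $\E e^{\lambda(e_{tj}-1)}\le e^{\lambda^2}$ for $|\lambda|\le1/2$, we get
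\begin{equation}\label{eq:tail}
\Pp\big(|\Tr(HX)|>r\big)\le2e^{-sr^2/4}\qquad(0\le r\le1).
\end{equation}
The three norms are the suprema of $|\Tr(HX)|$ over $X=zz^*$, over $X=(zz^*)^\Gamma$ and over $X=X_1\otimes X_2$ respectively. Here $z$ runs through a unit sphere in $\mathbb R^{2d^2}$, and $X_1,X_2$ through unit spheres in $\mathbb R^{d^2}$. Restricting to $1/4$-nets loses at most a factor $2$, and leaves at most $9^{2d^2}$ matrices in each case. Now take $r=5d/\sqrt s$ and use the union bound.
\end{proof}

The next proposition shows that the entanglement of a link grows at an inverse polynomial rate with the number of copies. We use $H$ as its own witness, together with the multiplicativity of separable tests (see \cite{HM}).

\begin{proposition}\label{prop:link}
Let $25d^2\le s\le d^3/320^2$. With probability tending to one as $d\to\infty$,
\[
E_{\max}(\rho^{\otimes n})\ge n\log\Big(1+\frac1{8\sqrt s}\Big)\qquad\text{for all }n\ge1 .
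\]
In particular $\rho$ is entangled.
\end{proposition}

\begin{proof}
Apply \eqref{eq:tail} with $r=8\sqrt{d/s}$ to $X=xx^*\otimes yy^*$, where $x,y$ run through a $1/8$-net of the unit sphere of $\CC^d$. There are at most $17^{4d}$ pairs, and passing to the net loses at most a factor $2$. Hence, with probability tending to one,
\[
|\Tr(H\sigma)|\le b:=16\sqrt{d/s}\le\frac{d^2}{20s}\qquad\text{for every separable state }\sigma .
\]
In particular $|\Tr H|\le bd^2$.

Next, $s^2\|H\|_{\HS}^2=\sum_{t,t'}\Tr[\xi(g_t)\xi(g_{t'})]$. The terms with $t\le t'$ are uncorrelated. Those with $t=t'$ equal $|g_t|^4-2|g_t|^2+d^2$, with mean $d^4$ and variance $O(d^6)$. The others have mean $0$ and variance $d^4$. By Chebyshev's inequality, $d^4/(2s)\le\|H\|_{\HS}^2\le2d^4/s$ with probability tending to one. On these events,
\[
\Tr(H\rho)=\frac{\Tr H+\|H\|_{\HS}^2}{d^2+\Tr H}\ge\frac{3d^2}{7s}.
\]

The matrix $T=\un+H/\|H\|_{\HS}$ lies within Hilbert--Schmidt distance $1$ of $\un$, so it is separable by \cite{GB}. Put $\beta=1+b/\|H\|_{\HS}\le2$. Then $\Tr(T\sigma)\le\beta$ for every separable state $\sigma$, whereas
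\[
\frac{\Tr(T\rho)}\beta\ge1+\frac12\Big(\frac37-\frac1{20}\Big)\frac1{\sqrt{2s}}\ge1+\frac1{8\sqrt s}.
\]
Let $\tau$ be separable on $n$ copies. Contracting one copy with $T$ gives a separable matrix on the other copies, of trace at most $\beta\Tr\tau$. By induction, $\Tr(T^{\otimes n}\tau)\le\beta^n\Tr\tau$. If $\tau\ge\rho^{\otimes n}$, the left side is at least $\Tr(T\rho)^n$, and the claim follows.
\end{proof}

\subsection{The conjecture holds generically for many copies}

For $s>100d^2$, let $\mathcal G_{d,s}$ be the set of states $(\un+H)/\Tr(\un+H)$ with $H$ Hermitian and satisfying \eqref{eq:norms}. The following is our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for $s\ge Cd^2$. The set $\mathcal G_{d,s}$ consists of PPT states, and $\mu_{d^2,s}(\mathcal G_{d,s})\ge1-6e^{-d^2}$. Let $\rho_1,\dots,\rho_{2n}\in\mathcal G_{d,s}$, with repetitions allowed, and let $\omega$ be any output of these links.
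\begin{enumerate}
\item If $s\ge2^{33}d^2\log_2^8(8n)$, then $\omega$ is separable.
\item For every $n$ there is a separable matrix $\tau$ with
\[
\omega\le\tau\le(1+\delta)^{2n}\omega,\qquad\delta=\exp\big(-c(s/d^2)^{1/4}\big).
\]
In particular $E_{\max}(\omega)\le2n\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta=10d/\sqrt s$ and choose $C$ so that $\eta\le\min(\eta_0,1/2)$. Then the states of $\mathcal G_{d,s}$ are PPT, and the bound on the measure is Proposition \ref{prop:norms}. Each partial trace in \eqref{eq:output} is a positive multiple of a matrix $\omega_{M_j}$ of the form \eqref{eq:omega}, with $N=2n$.

Under the hypothesis of (1) we have $\eta\le2^{-13}/\log_2^4(4N)$. By Theorem \ref{thm:exact} each $\omega_{M_j}$ is fully separable, so $\omega$ is separable. For (2), define $\tau$ by replacing each $\omega_{M_j}$ in \eqref{eq:output} by the matrix $\tau_{M_j}$ of Theorem \ref{thm:approx}. Conjugation and summation preserve both inequalities of that theorem.
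\end{proof}

\begin{corollary}\label{cor:copies}
Fix $0<\gamma<1$ and let $s=\lfloor d^{2+\gamma}\rfloor$. Let $\rho_1,\rho_2$ each have distribution $\mu_{d^2,s}$, with any joint law. With probability tending to one as $d\to\infty$, both states are PPT entangled, and the following holds for all $n$ and all outputs $\omega$ of the links $\rho_1^{\otimes n}$ and $\rho_2^{\otimes n}$.
\begin{enumerate}
\item If $n\le\exp(cd^{\gamma/8})$, then $\omega$ is separable.
\item $E_{\max}(\omega)\le n\exp(-cd^{\gamma/4})$, whereas $E_{\max}(\rho_j^{\otimes n})\ge cn/\sqrt s$ for $j=1,2$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the union bound, with probability tending to one both states lie in $\mathcal G_{d,s}$ and satisfy the conclusion of Proposition \ref{prop:link}. Apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Products of independent states}

When the factors are sampled independently, a restriction of the form $\log n\le d^{O(1)}$ is necessary.

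\begin{theorem}\label{thm:indep}
Fix $0<\gamma<1$ and let $s=\lfloor d^{2+\gamma}\rfloor$. Let $\nu$ be the measure $\mu_{d^2,s}$ conditioned on the set of PPT entangled states, and let $\rho_1,\dots,\rho_{2n}$ be independent with law $\nu$, where $n=n(d)$. Each of the following holds with probability tending to one as $d\to\infty$.
\begin{enumerate}
\item If $\log n\le cd^{\gamma/8}$, then every output is separable.
\item If $\log n\ge Cd^{2+\gamma}$, then some outcome of a measurement by Charlie leaves Alice and Bob entangled.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary \ref{cor:copies}, the conditioning event has probability tending to one. For large $d$, the probability that some $\rho_i$ lies outside $\mathcal G_{d,s}$ is thus at most $24ne^{-d^2}$, and (1) follows from Theorem \ref{thm:main}.

For (2), take $\sigma_1,\sigma_2$ from Proposition \ref{prop:counter}. The separable cone is closed, so after adding a small multiple of the identity we may assume that $\sigma_j$ and $\sigma_j^\Gamma$ are positive definite. For the same reason there is $r>0$ such that the conclusion of that proposition persists when each $\sigma_j$ is perturbed by at most $r$ in operator norm. Let $\Pi$ be the coordinate projection of $\CC^d\otimes\CC^d$ onto $\CC^{10}\otimes\CC^{10}$. Let $\mathcal B_j$ be the set of PPT states $\rho$ such that a positive multiple of $\Pi\rho\Pi$ lies within $r$ of $\sigma_j$. These states are entangled, because swapping a separable link gives a separable matrix. We claim that, for large $d$,
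\begin{equation}\label{eq:rare}
\nu(\mathcal B_j)\ge\mu_{d^2,s}(\mathcal B_j)\ge e^{-C_1s}
\end{equation}
with an absolute constant $C_1$.

Put $\Sigma=\sigma_j+(\un-\Pi)$. Both $\Sigma$ and $\Sigma^\Gamma$ are bounded below by a positive constant independent of $d$. Let $\Pp$ be the law of $(g_t)_{t\le s}$ and $\mathbb Q$ the law of $(\Sigma^{1/2}g_t)_{t\le s}$. Under $\mathbb Q$, the matrix $W/s$ is distributed as $\Sigma+\Sigma^{1/2}H\Sigma^{1/2}$, with $H$ as in Proposition \ref{prop:norms}. The matrix $\Sigma^{1/2}$ is a sum of elementary tensors whose number and norms do not depend on $d$, and
\[
\big((A\otimes B)H(A'\otimes B')\big)^\Gamma=(A\otimes B'^T)H^\Gamma(A'\otimes B^T).
\]
On the event \eqref{eq:norms}, both $\Sigma^{1/2}H\Sigma^{1/2}$ and its partial transpose therefore have norm $O(d/\sqrt s)=o(1)$. So the event $\mathcal A=\{W/\Tr W\in\mathcal B_j\}$ satisfies $\mathbb Q(\mathcal A)\ge1/2$ for large $d$. The relative entropy of the two Gaussian laws is
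\[
\mathrm{KL}(\mathbb Q\,\|\,\Pp)=s\,(\Tr\sigma_j-100-\log\det\sigma_j).
\]
By the data processing inequality, $\mathbb Q(\mathcal A)\log(1/\Pp(\mathcal A))\le \mathrm{KL}(\mathbb Q\,\|\,\Pp)+\log2$. This proves \eqref{eq:rare}.

If $n\ge e^{2C_1s}$, then with probability tending to one some link of Alice lies in $\mathcal B_1$ and some link of Bob lies in $\mathcal B_2$. Let Charlie's outcome be $P_{10}$ on the inner factors of these two links and the identity on the others. If Alice and Bob discard their other systems and compress to $\CC^{10}$, they obtain a matrix which is not separable. Hence their state is entangled.
\end{proof}

\begin{remark}
The failure in (2) is caused by rare links lying outside $\mathcal G_{d,s}$. It does not show that any restriction on $n$ is needed in Corollary \ref{cor:copies}(1).
\end{remark}

\section{Conclusion}

For $s=\lfloor d^{2+\gamma}\rfloor$ with $0<\gamma<1$, the generic form of the PPT square conjecture survives joint measurements on a stretched-exponential number of copies. With an unlimited number of copies, the entanglement that reaches Alice and Bob is stretched-exponentially small per copy, although that of each link is at least inverse polynomial.

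Three questions are left open. First, our proofs need $s/d^2$ to exceed a large constant, so they do not reach the PPT threshold $s\sim4d^2$. Second, both links have to be generic, and we do not know whether Theorem \ref{thm:main} holds when one of them is an arbitrary PPT state. Third, we do not know whether exact separability holds for all numbers of copies. If the logarithm could be removed from Theorem \ref{thm:exact}, there would be a channel which is not entanglement breaking but all of whose tensor powers annihilate entanglement. By \cite[Theorem 5]{MRW} this would produce a nontrivial tensor-stable positive map, whose existence is still unknown \cite{DBH}.

\end{document}
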